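Claude

*Autonomous unpublished manuscript*

Research article

# The cost of a jump in the kernel: exact uniform laws in single index regression for locally stationary functional time series

**Abstract:** For a fixed index, the kernel of a Nadaraya–Watson estimator affects only constants. We ask whether this remains true uniformly over an infinite-dimensional ellipsoid of indices, for locally stationary Gaussian curves with eigenvalues of order $j^{-2a}$. For a Lipschitz kernel, the maximal stochastic error has order $(Th^{2+1/a})^{-1/2}$. We identify its exact constant as the ground state energy of a spin glass and compute it in closed form for the Gaussian kernel. A jump in the kernel leaves the rate unchanged if $a>1$ and costs a power of $T$ if $a<1$. Brownian curves are critical. For them, a jump of height $\iota$ costs the factor $(\log Th^3)^{3/4}$ known from minimax matching, and the constant becomes $\iota(\pi/4)^{1/4}$, whatever the rest of the kernel.

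**Keywords:** functional time series; locally stationary process; single index model; kernel regression; Parisi formula; Gaussian suprema

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 60G15, 82B44

## 1. Introduction

The functional single index model reduces a random curve $X$ to one projection $\langle\theta,X\rangle$, on which the response is regressed nonparametrically [2, 12]. Local stationarity [8] allows the law of the data and the regression function to drift. Kernel regression under local stationarity was developed in [27] for vectors and in [17] for curves, and Agua and Bouzebda [1] combined it with the single index structure.

Because $\theta$ is chosen from the data in practice, one needs control that is uniform over a set $\Theta$ of directions. The available results of this kind are upper bounds under covering conditions; see [1, 20], and [11] for the entropy method. In [1] the stochastic error is bounded by $O_{\mathbb P}(\sqrt{\log T/(Th\phi_\theta(h))})$, where $\phi_\theta$ is the small-ball function. The proof supposes that $\Theta$ is covered by at most $C\sqrt{Th\phi_\theta(h)/\log T}$ balls of radius $h$. For real covariates much more is known: there are exact laws of the logarithm, in which a kernel of bounded variation enters only through its $L^2$ norm [9, 10].

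Three kernels are applied to the index in [1]. The triangular kernel is used for the central limit theorem. The Gaussian and the uniform kernel are used in the simulations, the latter lying outside the Lipschitz assumption of the theory. The simulated innovations have the Brownian-type variances $[\pi(j-1.5)]^{-2}$. This suggests a question that we have not seen asked: *uniformly in the direction, are these kernels interchangeable?*

### 1.1. Paper contribution

They are not, and Brownian decay is exactly where their rates separate. With $N_T=Th^{2+1/a}$, the maximal stochastic error has the following order.

| | $1/2<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| Lipschitz kernel | $N_T^{-1/2}$ | $N_T^{-1/2}$ | $N_T^{-1/2}$ |
| Kernel with a jump | $N_T^{-a/(a+1)}$, up to logarithms | $N_T^{-1/2}(\log N_T)^{3/4}$ | $N_T^{-1/2}$ |

In five of the six cases we obtain the exact constant. The main tool is a formula for the supremum of an isotropic Gaussian field over an ellipsoid of $\ell^2$.

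The exponent $3/4$ first appeared in the matching theorem of Leighton and Shor [19], and Talagrand [26] explained it through the geometry of ellipsoids. For a related model of planar curves, Otto, Palmieri and Wagner [24] proved by a decomposition into scales that a limiting constant exists, without evaluating it. Our lower bound also proceeds scale by scale. Here each group of scales can be solved exactly, which gives the value of the constant.

The link between isotropic fields in high dimension and spin glasses is due to [13, 21]. Rigorous versions were given in [15] for product and rotationally invariant domains, and in [5] for an elastic polymer. Spin glass methods have also been applied to projection pursuit when the dimension is proportional to the sample size [22, 23]. Our proofs rest on the Parisi formula of Bates and Sohn [4], the superadditivity idea of Guerra and Toninelli [14], and a Gaussian Hölder inequality of Chen, Dafnis and Paouris [7].

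### 1.2. Paper organization

Section 2 describes the setting and Section 3 states the results. Section 4 evaluates them for Brownian curves, and Section 5 concludes. The proofs are in Appendix-A, and the results quoted from the literature are in Appendix-B.

### 1.3. Notations

The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We write $\hat K(\omega)=\int e^{i\omega z}K(z)\,dz$, and $\zeta$ denotes a standard normal variable. For a centered Gaussian field $V$ and a set $F$, $\mathbb M(V,F)$ is the supremum of $\mathbb E\max_{F'}V$ over finite $F'\subset F$. A set $\mathcal N$ *$d$-covers* $F$ if every point of $F$ is within distance $d$ of a point of $\mathcal N$.

## 2. Settings

### 2.1. Model

Let $\mathcal H$ be a separable Hilbert space and $d_\theta(x,y)=|\langle\theta,x-y\rangle|$. We observe
$$Y_{t,T}=m(t/T,X_{t,T})+\sigma(t/T)\,\varepsilon_t,\qquad t=1,\dots,T,$$
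where the $\varepsilon_t$ are independent $N(0,1)$ variables, independent of $\mathbf X=\{X_{t,T}\}_{t\le T}$. The function $\sigma$ is positive and continuous. The function $m$ is arbitrary and may, in particular, be of single index form.

As in [1], directions are normalized by $\langle\theta,e_1\rangle=1$ for a unit vector $e_1$. Given a bounded operator $A$ with range in $e_1^\perp$, let
$$\Theta=\{\theta_v=e_1+Av:\ \|v\|\le1\}.$$
This covers balls and compact Sobolev ellipsoids.

### 2.2. Local stationarity

We require Definition 2.1 of [1] in mean square, uniformly over the directions of unit variance.

**Definition 2.1.** The array $\{X_{t,T}\}$ is *locally stationary in all directions* if, for each $u\in[0,1]$, there is a strictly stationary, centered, square integrable process $\{X_t^{(u)}\}$, with marginal covariance operator $\Gamma_u$, such that
$$\big(\mathbb E\,d_\theta(X_{t,T},X_t^{(u)})^2\big)^{1/2}\le C\Big(\Big|\frac tT-u\Big|+\frac1T\Big)s_u(\theta),\qquad s_u(\theta)^2=\langle\Gamma_u\theta,\theta\rangle,$$
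for all $\theta\in\mathcal H$ and all $u,t,T$.

### 2.3. Mixing condition

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t,T$, all $E\in\sigma(X_{s,T}:s\le t)$ and all $E'\in\sigma(X_{s,T}:s\ge t+k)$. We need only that these coefficients be summable.

## 3. Main results

### 3.1. Kernel estimation for regression functions

The estimator of [1] is
$$\hat m_\theta(u,x)=\frac{\sum_tK_1\big(\frac{u-t/T}h\big)K_2\big(\frac{d_\theta(x,X_{t,T})}h\big)Y_{t,T}}{\sum_tK_1\big(\frac{u-t/T}h\big)K_2\big(\frac{d_\theta(x,X_{t,T})}h\big)}.$$
It depends on $x$ only through $z=\langle\theta,x\rangle$, so we take $x=ze_1$. Fix compact intervals $U\subset(0,1)$ and $I\subset\mathbb R$, possibly single points. We study
$$\mathcal M_T=\sup_{\theta\in\Theta}\sup_{z\in I}\sup_{u\in U}\big|\hat m_\theta(u,ze_1)-\mathbb E[\hat m_\theta(u,ze_1)\mid\mathbf X]\big|,$$
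the supremum of what [1] calls the variance term.

**Assumption 3.1.** (Model assumptions)

- (M1) The $X_{t,T}$, $t\le T$, are centered and jointly Gaussian. They satisfy Definition 2.1 with injective $\Gamma_u$, and $\sum_k\alpha(k)<\infty$.
- (M2) For some $a>1/2$ and each $u$, the decreasing eigenvalues $\lambda_j(u)$ of $Q_u=A^*\Gamma_uA$ satisfy $j^{2a}\lambda_j(u)\to\lambda(u)\in(0,\infty)$.

**Assumption 3.2.** (Kernel and bandwidth assumptions)

- (KB1) $K_1$ is a Lipschitz probability density supported in $[-1,1]$.
- (KB2) $K=K_2(|\cdot|)$ is a probability density of the form $K_0+\iota\mathbb 1_{[-1,1]}$. Here $\iota\ge0$, and $K_0$ is Lipschitz with $|K_0(z)|+|K_0'(z)|\le Ce^{-|z|}$ almost everywhere.
- (R) $h=T^{-\tau}$ with $0<\tau<a/(2a+1)$.

Condition (R) allows every polynomial bandwidth for which $h\to0$ and $N_T\to\infty$. The triangular, quadratic and Gaussian kernels have $\iota=0$, and the uniform kernel has $\iota=1/2$. If $\Theta$ is a ball and the curves are fractional Brownian motions, then $a$ is the Hurst index plus $1/2$ [6].

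Put $\nu=1/(2a)\in(0,1)$, and let $f_{u,v}$ be the $N(0,s_u(\theta_v)^2)$ density. The design enters the limits through
$$\Psi=\|K_1\|_2\sup_{u\in U,\,z\in I,\,\|v\|\le1}\frac{\sigma(u)\{\lambda(u)(1-\|v\|^2)\}^{\nu/2}}{f_{u,v}(z)^{1/2}}.$$

### 3.2. Isotropic fields on ellipsoids

A *spectral measure* is a nonzero finite measure $\chi$ on $(0,\infty)$. Put
$$B(r)=\int e^{-r\omega^2}\chi(d\omega),\qquad w=-B',$$
where $w(0)=\infty$ is allowed. Let $V$ be the centered Gaussian field on $\ell^2$ with covariance $B(\|y-y'\|^2/2)$. To the kernel we attach $\chi_K(d\omega)=\pi^{-1}|\hat K(\omega)|^2d\omega$. For this measure $B(0)=\|K\|_2^2$, and $w(0)=\|K'\|_2^2$ if $\iota=0$.

Let $\mathcal G$ be the set of convex functions $g:[0,w(0))\to[0,\infty)$ with $g(0)=0$. Define
$$\mathsf P(g)=\int_0^{w(0)}g(x)^{\nu-1}dx,\qquad\mathsf S(g)=\int_0^\infty g(w(r))\,dr,$$
and
$$\mathsf e(\chi)^2=C_\nu\inf_{g}\mathsf P(g)\,\mathsf S(g)^{1-\nu},\qquad C_\nu=\frac{\pi}{\sin\pi\nu}\Big(\frac\nu{1-\nu}\Big)^{1-\nu}.\tag{3.1}$$
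The infimum is over those $g\in\mathcal G$ for which both integrals are finite. For $D\ge1$, let
$$\mathcal E_D=\Big\{y\in\ell^2:\sum_j(j/D)^{2a}y_j^2\le1\Big\},\qquad\mathcal E_D^\circ=\{y\in\mathcal E_D:y_j=0\text{ for }j\le\sqrt D\}.$$

**Proposition 3.1.** *For every spectral measure $\chi$, the following hold.*

(i) *$\mathbb M(V,\mathcal E_D)\le\mathsf e(\chi)\sqrt D$ for all $D\ge1$.*

(ii) *If $D\to\infty$, $d\to0$ and $\mathcal N$ $d$-covers $\mathcal E_D^\circ$, then $\liminf D^{-1/2}\mathbb M(V,\mathcal N)\ge\mathsf e(\chi)$.*

*In particular, $D^{-1/2}\mathbb M(V,\mathcal E_D)\to\mathsf e(\chi)$.*

**Proposition 3.2.** (i) *For every spectral measure,*
$$C_\nu\Big(\int_0^\infty B''(r)^{1/(2-\nu)}dr\Big)^{2-\nu}\le\mathsf e(\chi)^2\le\frac{C_\nu}\nu\,w(0)^\nu B(0)^{1-\nu}.\tag{3.2}$$

(ii) *If $\iota=0$ or $a>1$, then $0<\mathsf e(\chi_K)<\infty$.*

(iii) *For the Gaussian kernel $K(z)=(2\pi)^{-1/2}e^{-z^2/2}$,*
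$$\mathsf e(\chi_K)^2=\begin{cases}\dfrac{3C_\nu}{8\sqrt\pi}\Big(\dfrac{4-2\nu}{1+2\nu}\Big)^{2-\nu},&1/2<a\le3/2,\\[3mm]\dfrac{C_\nu}{2^{1+\nu}\nu\sqrt\pi},&a\ge3/2.\end{cases}$$

In (iii), the infimum is attained by a strictly convex $g$ when $a<3/2$ and by a linear $g$ when $a\ge3/2$. This is the dichotomy between full and one-step replica symmetry breaking known for elastic manifolds [5, 21].

### 3.3. Exact uniform convergence rates

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and that $\iota=0$ or $a>1$. Then*
$$\sqrt{Th^{2+1/a}}\;\mathcal M_T\xrightarrow{\ \mathbb P\ }\mathsf e(\chi_K)\,\Psi.$$

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\iota>0$.*

(i) *If $a=1$, then*
$$\frac{\sqrt{Th^3}}{(\log Th^3)^{3/4}}\;\mathcal M_T\xrightarrow{\ \mathbb P\ }\iota\Big(\frac\pi4\Big)^{1/4}\Psi.$$

(ii) *If $a<1$, then $(\log T)^{-1}\le N_T^{a/(a+1)}\mathcal M_T\le\log T$ with probability tending to one.*

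**Remark 3.1.** If $m$ is constant, $\mathcal M_T$ is the entire estimation error. No other centering does better. Indeed, Anderson's inequality [3], applied conditionally on $\mathbf X$, shows that $\sup|\hat m_\theta-m_\theta|$ stochastically dominates $\mathcal M_T$ for every deterministic target $m_\theta(u,x)$.

In our setting $\phi_\theta(h)\asymp h$, so the stochastic rate of [1] would be $\sqrt{\log T/(Th^2)}$. The true rate is slower by a power of $T$. Hence the covering condition in the proof of [1, Proposition 3.1] cannot be removed, even for compact $\Theta$.

## 4. Numerical illustration

Let $\mathcal H=L^2[0,1]$ and $X_{t,T}=\varsigma(t/T)X_t^*$, with $\varsigma$ positive and Lipschitz. Here $X^*$ is the stationary solution of $X_t^*=\varphi X_{t-1}^*+\sqrt{1-\varphi^2}\,\epsilon_t^*$, where $|\varphi|<1$ and the $\epsilon_t^*$ are independent Brownian motions. Condition (M1) holds, with $\alpha(k)\le|\varphi|^k$ by [16].

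Take $e_1(s)=\sqrt2\sin(\pi s/2)$ and $I=\{0\}$. Let $A$ be $R$ times the projection onto $e_1^\perp$, with $0<R\le3$. Then $a=1$, $\lambda(u)=R^2\varsigma(u)^2/\pi^2$, and
$$s_u(\theta_v)^2\le\frac{4\varsigma(u)^2}{\pi^2}\Big(1+\frac{R^2\|v\|^2}9\Big),$$
with equality at $v=0$. The supremum in $\Psi$ is therefore attained at $v=0$, and
$$\Psi^2=(2/\pi)^{3/2}\,\Upsilon,\qquad\Upsilon=R\,\|K_1\|_2^2\max_U(\sigma\varsigma)^2.$$
The results of Section 3 give the following limits in probability.

| Kernel | Normalized squared error | Limit |
|---|---|---|
| Gaussian | $Th^3\mathcal M_T^2$ | $\frac{9\sqrt3}{8\pi}\Upsilon\approx0.620\,\Upsilon$ |
| Uniform | $Th^3(\log Th^3)^{-3/2}\mathcal M_T^2$ | $\frac{\sqrt2}{4\pi}\Upsilon\approx0.113\,\Upsilon$ |

These values are computed, not simulated. The logarithm grows slowly, so lower order terms may matter at realistic sample sizes.

## 5. Concluding remarks

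Once the direction ranges over an infinite-dimensional set, the kernel no longer acts through $\|K\|_2$ alone. For Brownian or rougher curves, its continuity determines the rate. At the Brownian threshold, a discontinuous kernel enters the limit only through its jump.

We have assumed Gaussian covariates and errors, and a noise variance depending only on time. We have not determined the exact logarithmic factor in Theorem 3.2(ii). It would also be of interest to minimize (3.1) over kernels with a given second moment, which would give the analogue of the Epanechnikov kernel for this problem.

## A. Appendix-A

We begin with three observations.

First, the increments of $V$ have variance $\delta(\|y-y'\|)^2$, where $\delta(x)^2=2B(0)-2B(x^2/2)\le w(0)x^2$. This quantity increases with $x$ and with $\chi$. By Lemma B.1(a), $\mathbb M(V,F)$ increases with $\chi$, and it does not increase when $F$ is replaced by a 1-Lipschitz image.

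Second, suppose that $w(0)<\infty$ and that $F$ lies in the union of two translates of $2\mathcal E_D$. For $\eta\le1$, Lemma B.1(c),(e) give
$$\mathbb E\sup_{y,y'\in F,\ \|y-y'\|\le\eta}|V(y)-V(y')|\le C\sqrt{w(0)D}\;\eta^{1-\nu},\tag{A.1}$$
with $C$ depending only on $a$. If $\mathcal N$ $d$-covers $\mathcal E_D^\circ$, so does its metric projection onto this convex set. Hence
$$\mathbb M(V,\mathcal N)\ge\mathbb M(V,\mathcal E_D^\circ)-C\sqrt{w(0)D}\;d^{1-\nu}.\tag{A.2}$$

Third, (3.1) has the additive form
$$2\mathsf e(\chi)=\inf_{\mu>0,\,g\in\mathcal G}\Big\{\mu+\int_0^\infty\!\!\int_0^{w(0)}\frac{dx\,dy}{\mu y^{2a}+g(x)}+\mathsf S(g)\Big\}.\tag{A.3}$$
Indeed, the double integral equals $\frac{\pi\nu}{\sin\pi\nu}\mu^{-\nu}\mathsf P(g)$. One then minimizes over $\mu$ and over the multiples of $g$, using the arithmetic–geometric mean inequality with weights $\nu/2$, $1/2$ and $(1-\nu)/2$.

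**Lemma A.1.** *Let $\chi$ have bounded support and let $\kappa_1,\dots,\kappa_k>0$. Put $F_m=\{(y^1,\dots,y^k)\in(\mathbb R^m)^k:\sum_i\kappa_i\|y^i\|^2\le1\}$. Then*
$$\mathbb M(V,F_1)\le\lim_{m\to\infty}\frac{\mathbb M(V,F_m)}{\sqrt m}=\frac12\inf_{\mu>0,\,g\in\mathcal G}\Big\{\mu+\sum_{i=1}^k\int_0^{w(0)}\frac{dx}{\mu\kappa_i+g(x)}+\mathsf S(g)\Big\}.$$

*Proof.* **Step (i): products of spheres.** For $\rho\in(0,\infty)^k$, let $\Sigma_m(\rho)=\{y:\|y^i\|^2=\rho_i\text{ for all }i\}$ and $\bar\rho=\sum_i\rho_i$. For $c\in(0,\infty)^k$ and $g\in\mathcal G$, put
$$\mathcal F(\rho;c,g)=\sum_ic_i\rho_i+\sum_i\int_0^{w(0)}\frac{dx}{c_i+g(x)}+\mathsf S(g).$$
We claim that
$$m^{-1/2}\,\mathbb M(V,\Sigma_m(\rho))\to\tfrac12\inf_{c,g}\mathcal F(\rho;c,g).\tag{A.4}$$

On $\Sigma_m(\rho)$ the covariance of $V$ is $\xi(\sum_i\rho_iq_i)$, where $q_i=\langle y^i,y'^i\rangle/\rho_i$ and $\xi(q)=B(\bar\rho-q)$. The function $\xi$ is entire and has nonnegative coefficients. Its constant term adds one centered variable to the whole field, and does not affect the expectations below.

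Let $Z$ be the average of $e^{\beta\sqrt mV}$ over $\Sigma_m(\rho)$. Apply Lemma B.2 with $\Xi(\mathbf q)=\beta^2k^{-1}\{\xi(\sum_i\rho_iq_i)-\xi(0)\}$. Use $q=\sum_i\rho_i\Phi^i\in[0,\bar\rho]$ as the integration variable, and write $b^i=\beta\rho_ib_i$. The path $\Phi$ then disappears, and we obtain
$$\lim_m\frac{2\,\mathbb E\log Z}{\beta m}=\inf_{\gamma,b}\Big\{\sum_i\Big[\rho_ib_i+\frac{\xi'(0)}{b_i-\mathsf d(0)}+\int_0^{\bar\rho}\frac{\xi''(q)\,dq}{b_i-\mathsf d(q)}-\frac{1+\log(\beta\rho_ib_i)}\beta\Big]-\int_0^{\bar\rho}q\gamma(q)\xi''(q)\,dq\Big\}.$$
Here $\gamma:[0,\bar\rho)\to[0,\beta]$ is nondecreasing, $\mathsf d(q)=\int_q^{\bar\rho}\gamma\xi''$, and $b_i>\mathsf d(0)$.

Note that $\xi'(q)=w(\bar\rho-q)$. Put $c_i=b_i-\mathsf d(0)$. Define $g=0$ on $[0,w(\bar\rho)]$ and $g(\xi'(q))=\int_0^q\gamma\xi''$. As $\gamma$ varies, $g$ runs through the $\beta$-Lipschitz members of $\mathcal G$ that vanish on $[0,w(\bar\rho)]$. Integration by parts gives $\bar\rho\,\mathsf d(0)-\int q\gamma\xi''=\mathsf S(g)$. The expression in braces therefore equals
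$$\mathcal F(\rho;c,g)-\beta^{-1}\sum_i\{1+\log(\beta\rho_ib_i)\}.$$

For fixed $(c,g)$, the last term vanishes as $\beta\to\infty$. It is also at least $-C\beta^{-1}(\log\beta+\mathcal F)$ for all admissible $(c,g)$, because $\log b_i\le\log(1+\beta w(0))+c_i$. Thus the infimum converges to the infimum of $\mathcal F$ over all $c$ and all Lipschitz $g\in\mathcal G$ vanishing on $[0,w(\bar\rho)]$.

Both restrictions on $g$ can be dropped. Given $(c,g)$, put $s=g(w(\bar\rho))$ and pass to $(c_i+s,(g-s)_+)$. The first term of $\mathcal F$ grows by $\bar\rho s$, the second does not grow, and the third falls by at least $\bar\rho s$. The Lipschitz restriction is removed by truncating $g'$ and using dominated convergence.

Finally, a ball of radius $\eta$ in $\Sigma_m(\rho)$ has normalized measure at least $(\eta/C)^{km}$. Taking $\eta=1/\beta$ and using Lemma B.1(c), we get, for large $\beta$ and all $m$,
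$$0\le m^{-1/2}\,\mathbb M(V,\Sigma_m(\rho))-(\beta m)^{-1}\mathbb E\log Z\le C\beta^{-1}\log\beta.$$
This proves (A.4).

**Step (ii): optimizing the radii.** Let $\mathcal R=\{\rho\ge0:\sum_i\kappa_i\rho_i\le1\}$. For each $\eta>0$, the set $F_m$ is $\eta$-covered by finitely many sets $\Sigma_m(\rho)$, where the $\rho\in\mathcal R$ have positive entries and do not depend on $m$. By Lemma B.1(b),(c) and (A.4),
$$m^{-1/2}\,\mathbb M(V,F_m)\to\tfrac12\sup_{\rho\in\mathcal R}\inf_{c,g}\mathcal F.$$
Allowing zero entries does not change the supremum, since $\inf_{c,g}\mathcal F$ is concave in $\rho$.

On the convex set where it is finite, $\mathcal F$ is convex in $(c,g)$, and it is affine in $\rho$. Since $\mathcal R$ is compact and convex, the Kneser–Fan minimax theorem [25] lets us exchange the supremum and the infimum. Now $\sup_{\mathcal R}\sum_ic_i\rho_i=\max_ic_i/\kappa_i=:\mu$, and for given $\mu$ the best choice is $c_i=\mu\kappa_i$. This gives the stated limit.

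**Step (iii): superadditivity.** Let $V_1,\dots,V_m$ be independent copies of $V$ on $\mathbb R^k$. For $x^1,\dots,x^m\in F_1$, compare
$$m^{-1/2}\sum_lV_l(x^l)\qquad\text{with}\qquad V\big(m^{-1/2}(x^1,\dots,x^m)\big).$$
The two fields have equal variances. By convexity of $B$, the first has the larger covariances. After regrouping coordinates, the argument of the second lies in $F_m$. Lemma B.1(a) gives $\sqrt m\,\mathbb M(V,F_1)\le\mathbb M(V,F_m)$. $\square$

*Proof of Proposition 3.1.* Let $\chi_l$ be the restriction of $\chi$ to $(0,l]$, with associated $w_l$ and $\mathsf S_l$. Then $w_l\uparrow w$.

(i) Apply the inequality of Lemma A.1 to $\chi_l$ and $\kappa_j=(j/D)^{2a}$, $j\le k$. Bound the sum over $j$ by $D$ times the integral over $y$, and replace $(\mu,g)$ by $\sqrt D(\mu,g)$. Since $w_l\le w$, (A.3) gives the bound $\mathsf e(\chi)\sqrt D$. On a finite subset of $\mathcal E_D$, the covariances converge as $k,l\to\infty$, and so do the expected maxima.

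(ii) Fix a large integer $l$ and put $m=\lfloor D/l\rfloor$. Consider the blocks of coordinates $im<j\le(i+1)m$, for $1\le i\le l^2$. For large $D$ they show that $\mathcal E_D^\circ$ contains a copy of $F_m$ with $\kappa_i=((i+1)/l)^{2a}$. By monotonicity in $\chi$, (A.2) and Lemma A.1,
$$2\liminf\frac{\mathbb M(V,\mathcal N)}{\sqrt D}\ge E_l:=\inf_{\mu,g}\Big\{\mu+\int_{2/l}^{l}\!\int_0^{w_l(0)}\frac{dx\,dy}{\mu y^{2a}+g(x)}+\mathsf S_l(g)\Big\}.$$

It remains to show that $\liminf E_l\ge2\mathsf e(\chi)$. We may suppose that this lower limit is finite. Take near-minimizers $(\mu_l,g_l)$ along a subsequence attaining it. Then $\mu_l$ is bounded. For $x<w(0)$ there is $r>0$ with $w_l(r)\ge x$ for large $l$, so that $g_l(x)\le\mathsf S_l(g_l)/r\le C/r$.

Along a further subsequence, $\mu_l\to\mu\ge0$, and the convex functions $g_l$ converge to some $g\in\mathcal G$, locally uniformly on $(0,w(0))$. By Fatou's lemma, the functional in (A.3) at $(\mu,g)$ is at most $\liminf E_l$. Its finiteness forces $\mu>0$, and the claim follows. $\square$

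*Proof of Proposition 3.2.* (i) The choice $g(x)=x$ gives the upper bound. Since $\mathsf P(g)=\int B''g(w)^{\nu-1}dr$, Hölder's inequality gives
$$\int(B'')^{1/(2-\nu)}dr\le\mathsf P(g)^{1/(2-\nu)}\,\mathsf S(g)^{(1-\nu)/(2-\nu)}.$$
Equality holds when $g(w)$ is proportional to $(B'')^{1/(2-\nu)}$.

(ii) Positivity, and finiteness when $\iota=0$, follow from (i). In general $|\hat K(\omega)|\le C/\omega$, so $w(r)\le Cr^{-1/2}$. If $a>1$, both integrals are then finite for $g(x)=x+x^p$ with $1/(1-\nu)<p<2$.

(iii) Here $B(r)=(2\sqrt\pi)^{-1}(1+r)^{-1/2}$, so $B''$ is proportional to $w^{5/3}$. Equality in Hölder's inequality holds for $g(x)=x^{5/(6-3\nu)}$, which is convex when $\nu\ge1/3$. Evaluating the left side of (3.2) gives the first formula.

Let $\nu\le1/3$. Write $g(x)=x\,\phi(x/w(0))$, where $\phi$ is nondecreasing. Changes of variables give
$$\mathsf P(g)=\frac{w(0)^\nu}\nu\int_0^1\phi(y^{1/\nu})^{\nu-1}dy,\qquad\mathsf S(g)=B(0)\int_0^1\phi(y^3)\,dy.$$
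Since $y^{1/\nu}\le y^3$, Jensen's inequality bounds the first integral below by $(\int_0^1\phi(y^3)dy)^{\nu-1}$. Hence the upper bound in (3.2) is attained, which gives the second formula. $\square$

From now on $V$ has spectral measure $\chi_K$. Put $\psi(x)=\int\{K(y+x)-K(y)\}^2dy$. By Plancherel's theorem, $\delta(x)^2=\mathbb E\psi(x\zeta)$. The function $\psi$ is continuous, is positive away from $0$, and tends to $2\|K\|_2^2$ at infinity. Moreover $\psi(x)=2\iota^2|x|+O(x^2)$, and $\psi(x)\sim\|K'\|_2^2x^2$ at $0$ if $\iota=0$. Consequently, for $x>0$,
$$\psi(x)\asymp\delta(x)^2\asymp\begin{cases}\min(x^2,1),&\iota=0,\\\min(x,1),&\iota>0.\end{cases}\tag{A.5}$$

**Lemma A.2.** *Let $a=1$ and $\iota>0$. Let $D\to\infty$ and $d\to0$ with $\log(1/d)\le D$, and put $\mathsf m=\iota(2\pi)^{1/4}\sqrt D\log^{3/4}(1/d)$.*

(i) *If $\mathcal N\subset\mathcal E_D$ is $d$-separated, then $\mathbb M(V,\mathcal N)\le(1+o(1))\mathsf m$.*

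(ii) *If $\mathcal N$ $d$-covers $\mathcal E_D^\circ$, then $\mathbb M(V,\mathcal N)\ge(1-o(1))\mathsf m$.*

*Proof.* By projection, we may assume $\mathcal N\subset\mathcal E_D$ in (ii) as well. Let $W_\Lambda$ be the field with spectral measure $\omega^{-2}d\omega$ on $[1,\Lambda)$, and let $\mathsf e_\Lambda$ be its constant (3.1).

**Step (i): reduction to $W_\infty$.** At distance $x$, the increments of both $V$ and $\iota\sqrt{2/\pi}\,W_\infty$ have a bounded variance of the form $2\iota^2\sqrt{2/\pi}\,x+O(x^2)$. These variances differ by at most $C(1-e^{-x^2/2})$.

This bound is the increment variance of a field whose spectral measure is a point mass. By Propositions 3.1(i) and 3.2(i), that field has expected supremum $O(\sqrt D)$ on $\mathcal E_D$. Adding an independent copy of it to either side, Lemma B.1(a) gives
$$\mathbb M(V,\mathcal N)=\iota\sqrt{2/\pi}\;\mathbb M(W_\infty,\mathcal N)+O(\sqrt D).\tag{A.6}$$

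**Step (ii): the constant.** We show that, as $\Lambda\to\infty$,
$$\mathsf e_\Lambda\sim c_*(\log\Lambda)^{3/4},\qquad c_*^2=\pi^{3/2}/\sqrt2.\tag{A.7}$$
Here $\nu=1/2$ and $C_\nu=\pi$. For $W_\Lambda$ we have $w(r)\le\min\{\Lambda,\frac12\sqrt{\pi/r}\}$ and $\int w\le1$. The function $g(x)=x+x^2$ therefore has
$$\mathsf P(g)\le\log\Lambda+C,\qquad\mathsf S(g)\le\tfrac\pi2\log\Lambda+C,$$
which gives the upper bound.

Conversely, for each $\eta>0$ there is $M$ such that
$$B''(r)=\int_1^\Lambda\omega^2e^{-r\omega^2}d\omega\ge(1-\eta)\tfrac{\sqrt\pi}4r^{-3/2}\qquad\text{for }M\Lambda^{-2}\le r\le1/M.$$
The lower bound now follows from (3.2). Note that $\sqrt{2/\pi}\,c_*=(2\pi)^{1/4}$.

**Step (iii): upper bound.** The field $W_\infty$ is the sum of $W_{1/d}$ and an independent field of variance $d$. Since $\log|\mathcal N|\le CD/d$, Proposition 3.1(i) gives
$$\mathbb M(W_\infty,\mathcal N)\le(\mathsf e_{1/d}+C)\sqrt D.$$
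With (A.6) and (A.7), this proves (i).

**Step (iv): one group of scales.** Fix $\Lambda\ge3$. The constants $C$ below do not depend on $\Lambda$. Let $\mathcal B_D$ be the set of $y\in\mathcal E_D$ supported in $D<j\le\Lambda D$.

The projection of $\mathcal E_D$ onto the coordinates $j\le D$ has a $1/\Lambda$-net of size at most $\prod_{j\le D}(3\Lambda D/j)\le(3e\Lambda)^D$. The coordinates $j>\Lambda D$ have total norm at most $1/\Lambda$. Hence $\mathcal E_D$ is $2/\Lambda$-covered by at most $(3e\Lambda)^D$ translates of $\mathcal B_D$, all lying in $2\mathcal E_D$.

The field $W_\Lambda$ is stationary, has variance at most $1$, and has $w(0)\le\Lambda$. By (A.1), Lemma B.1(b) and Proposition 3.1, for all sufficiently large $D$,
$$\mathbb M(W_\Lambda,\mathcal B_D)\ge(\mathsf e_\Lambda-C\sqrt{\log\Lambda})\sqrt D.\tag{A.8}$$

**Step (v): combining the scales.** Put $l=\lfloor\log(1/d)/\log\Lambda\rfloor$ and $D_k=\Lambda^kD/\sqrt l$, so that $D_k\ge\sqrt D$. With independent copies $W^k$ of $W_\Lambda$, we may write
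$$W_{\Lambda^l}(y)=\sum_{k=0}^{l-1}\Lambda^{-k/2}W^k(\Lambda^ky).$$
Choose $x^0,\dots,x^{l-1}$ successively and measurably, with $x^k$ maximizing
$$\widetilde W^k(x)=W^k\Big(\sum_{i<k}\Lambda^{k-i}x^i+x\Big)\qquad\text{over }x\in\mathcal B_{D_k}.$$
By stationarity, the $\widetilde W^k$ are again independent copies of $W_\Lambda$, and $x^k$ is a function of $\widetilde W^k$ alone.

Let $y^*=\sum_k\Lambda^{-k}x^k$. The summands have disjoint supports beyond $\sqrt D$, and each contributes at most $1/l$ to $\sum_j(j/D)^2(y_j^*)^2$. Thus $y^*\in\mathcal E_D^\circ$. Moreover,
$$W^k(\Lambda^ky^*)=\widetilde W^k(x^k+\eta^k),\qquad\eta^k=\sum_{i>k}\Lambda^{k-i}x^i.$$
Since $\|x^i\|\le1$, we have $\|\eta^k\|\le2/\Lambda$. The vector $\eta^k$ is independent of $\widetilde W^k$. Applying (A.1) conditionally on $\eta^k$ shows that this shift costs at most $C\sqrt{D_k}$ in expectation. Summing (A.8) over $k$, we obtain
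$$\mathbb M(W_{\Lambda^l},\mathcal E_D^\circ)\ge l^{3/4}\sqrt D\,(\mathsf e_\Lambda-C\sqrt{\log\Lambda}).$$

Since $\Lambda^ld\le1$, (A.2) and monotonicity in $\chi$ yield
$$\liminf\frac{\mathbb M(W_\infty,\mathcal N)}{\sqrt D\log^{3/4}(1/d)}\ge\frac{\mathsf e_\Lambda-C\sqrt{\log\Lambda}}{(\log\Lambda)^{3/4}}.$$
Let $\Lambda\to\infty$ and use (A.6) and (A.7). $\square$

**Lemma A.3.** *Assume (M1), and put $p=1+4\pi\sum_k\alpha(k)$. For all $\theta_1,\dots,\theta_T\in\mathcal H$,*
$$\operatorname{Var}\sum_t\langle\theta_t,X_{t,T}\rangle\le p\sum_t\operatorname{Var}\langle\theta_t,X_{t,T}\rangle.\tag{A.9}$$
*Further, let $\phi_t\ge0$ be a function of $\varepsilon_t$ and of finitely many linear functionals of $X_{t,T}$. Suppose that $\sum_t\mathbb E\phi_t^k\le k!\,b^kM$ for all $k\ge1$. Then, for $0<x\le1$,*
$$\mathbb P\Big(\Big|\sum_t(\phi_t-\mathbb E\phi_t)\Big|>xbM\Big)\le2e^{-x^2M/(8p)}.$$

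*Proof.* Two centered jointly Gaussian variables with correlation $r$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin r$. Hence linear functionals of $X_{s,T}$ and $X_{t,T}$ have correlation at most $2\pi\alpha(|s-t|)$ in absolute value, as in [16]. This gives (A.9).

By (A.9), Lemma B.3 applies. For $|s|\le1/(2pb)$ it yields
$$\log\mathbb Ee^{s\sum_t\phi_t}\le p^{-1}\sum_t(\mathbb Ee^{ps\phi_t}-1)\le s\sum_t\mathbb E\phi_t+2ps^2b^2M.$$
Take $s=\pm x/(4pb)$ and apply Markov's inequality. $\square$

*Proof of Theorems 3.1 and 3.2.* Put $n=Th^2$ and $D=h^{-1/a}$. Both $D$ and $n/D=N_T$ are positive powers of $T$. Write $k_t=K_1((u-t/T)/h)$ and $Z_t(z,v)=(\langle\theta_v,X_{t,T}\rangle-z)/h$, and define
$$\hat G(u,z,v)=\frac1{\sqrt n}\sum_tk_t\,\sigma(t/T)\,\varepsilon_tK(Z_t(z,v)),\qquad\hat f(u,z,v)=\frac1n\sum_tk_tK(Z_t(z,v)).$$
Then $\sqrt n\,\mathcal M_T=\sup|\hat G|/\hat f$. Sums over $t$ are restricted to $|t/T-u|\le h$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the parameters, and bounds on random quantities hold on an event of probability tending to one.

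Definition 2.1 and polarization show that the covariance operator $\Gamma_{t,T}$ of $X_{t,T}$ satisfies
$$|\langle(\Gamma_{t,T}-\Gamma_u)\theta,\theta'\rangle|\le Ch\,s_u(\theta)s_u(\theta')\qquad\text{for }|t/T-u|\le h.\tag{A.10}$$
Letting $t/T\to u'$ in Definition 2.1 also gives $s_{u'}\le(1+C|u-u'|)s_u$. By the min-max principle, $\lambda(\cdot)$ is continuous and the convergence in (M2) is uniform in $u$. The map $v\mapsto s_u(\theta_v)$ is positive and weakly continuous on the unit ball. Hence $s_u(\theta_v)\asymp1$, and $f_{u,v}(z)\asymp1$ for $z\in I$.

**Step (i): discretization.** Define $d=d_T$ and $H=H_T$ by
$$H=Dd^{-1/a}=nq\,(\log T)^{-1/4},\qquad q=\begin{cases}1,&\iota=0,\\d,&\iota>0.\end{cases}$$
Up to logarithmic factors, $d=N_T^{-a}$ if $\iota=0$, and $d=N_T^{-a/(a+1)}$ if $\iota>0$.

Put $\epsilon=(hd/T)^2$ and $J=\lceil\log T\rceil$. Let $u$ and $z$ range over grids of mesh $\epsilon$ in $U$ and $I$. For each such $u$, write $Q=Q_u$ and $\|v\|_Q^2=\langle Qv,v\rangle$. Let $L$ be the span of $A^*\Gamma_ue_1$ and the first $J$ eigenvectors of $Q$.

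Let $v_0$ range over a minimal $\epsilon$-net of the unit ball of $L$, and put $\varrho=(1-\|v_0\|^2)^{1/2}$. In the ball of radius $\varrho$ of $L^\perp$, choose a maximal $d$-separated set for $\|\cdot\|_Q/h$. The *cell* $(u,z,v_0)$ consists of the points $v=v_0+v_1$ with $v_1$ in this set.

There are at most $e^{C\log^2T}$ cells. By Lemma B.1(e), each has at most $e^{CH}$ points. Every $v'$ in the unit ball is within $hd+C\sqrt\epsilon\le2hd$ of such a point for $\|\cdot\|_Q$. To see this, approximate the component of $v'$ in $L$ by some $v_0$, and shorten the other component by at most $\sqrt{2\epsilon}$. Within a cell, $\|v-v_0\|_Q\le\lambda_{J+1}(u)^{1/2}=o(1)$, so $f_{u,v}(z)=f_{u,v_0}(z)+o(1)$.

Suppose that Lemma A.3 applies to $e^{CH}$ families $(\phi_t)$, each with $M\ge nq$. Taking $x=(\log T)^{-1/16}$ gives $x^2M\ge H(\log T)^{1/8}$. Hence, simultaneously for all these families,
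$$\sum_t\phi_t=\sum_t\mathbb E\phi_t+o(bM).\tag{A.11}$$
With $\phi_t=k_tK(Z_t)$, $b=C$ and $M=Cn$, this gives $\hat f(u,z,v)=f_{u,v_0}(z)+o(1)$ on every cell.

**Step (ii): increments within a cell.** Let $v\ne v'$ belong to one cell, and put $x=\|v-v'\|_Q/h$. Then $x\ge d$ and $hx=o(1)$. By (A.10), $Z_t(z,v')-Z_t(z,v)=\tilde x\zeta$, where $\zeta$ is standard normal and $\tilde x=(1+O(h))x$. Since $v'-v\perp L$,
$$|\langle\Gamma_u\theta_v,A(v'-v)\rangle|=|\langle v,Q(v'-v)\rangle|\le\lambda_{J+1}(u)^{1/2}hx.$$
With (A.10), this shows that $\operatorname{Cov}(\langle\theta_v,X_{t,T}\rangle,\zeta)=o(1)$.

Conditionally on $\zeta$, the density of $Z_t(z,v)$ at $y$ is therefore at most $Ch$, and it equals
$$h\,\big\{f_{u,v_0}(z)+o(1)(1+|\zeta|)+O(h|y|)\big\}.$$
By (KB2) and (A.5), $\int|y|\{K(y+s)-K(y)\}^2dy\le C(1+|s|)\psi(s)$ and $\mathbb E[(1+|\zeta|)\psi(\tilde x\zeta)]\le C\delta(x)^2$. Also $\delta(\tilde x)\sim\delta(x)$, because $\delta(x)^2$ is a concave increasing function of $x^2$. It follows that
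$$\mathbb E\{K(Z_t(z,v'))-K(Z_t(z,v))\}^2=(1+o(1))\,h\,f_{u,v_0}(z)\,\delta(x)^2.$$

Apply (A.11) to $\phi_t=k_t^2\sigma(t/T)^2\{K(Z_t(z,v'))-K(Z_t(z,v))\}^2$, with the following parameters.

- If $\iota>0$ or $x\ge1$, take $b=C$ and $M=Cn\min(x,1)$.
- If $\iota=0$ and $x<1$, the Lipschitz property gives $\mathbb E[\phi_t^k\mid\zeta]\le Ch(Cx|\zeta|)^{2k}$. Take $b=Cx^2$ and $M=Cn$.

In both cases $M\ge nq$ and $bM\asymp n\delta(x)^2$. Hence
$$\mathbb E\big[\{\hat G(u,z,v)-\hat G(u,z,v')\}^2\mid\mathbf X\big]=(1+o(1))\,\|K_1\|_2^2\,\sigma(u)^2f_{u,v_0}(z)\,\delta(x)^2.$$

Given $\mathbf X$, the field $\hat G$ is Gaussian, with variance at most $C\hat f\le C$ on the cells. Let $\mathcal N\subset\ell^2$ be an isometric copy of a cell, equipped with $\|\cdot\|_Q/h$. We use Lemma B.1(a) in both directions, followed by Lemma B.1(b) and a union bound. Simultaneously for all cells,
$$\max_{\text{cell}}|\hat G|=(1+o(1))\,\|K_1\|_2\,\sigma(u)f_{u,v_0}(z)^{1/2}\,\mathbb M(V,\mathcal N)+O(\log T).\tag{A.12}$$

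**Step (iii): the error of discretization.** Let $P=(\mathrm{Id}+Q/(hd)^2)^{-1/2}$ and $\eta_t=h^{-1}PA^*X_{t,T}$. By (A.9) and (A.10), for a unit vector $(b_t)$ the Gaussian vector $\sum_tb_t\eta_t$ has covariance at most $Ch^{-2}PQP$. The $j$th eigenvalue of this operator is at most $Cd^2\min\{1,(H/j)^{2a}\}$. Its norm is thus at most $Cd^2$, and its trace is at most $Cd^2H$. By Lemma B.1(b),
$$\mathbb P\Big(\Big\|\sum_tb_t\eta_t\Big\|>Cd(\sqrt H+y)\Big)\le e^{-y^2}.$$
Take a union bound over the grid points $u$, over the sets $\mathcal S$ of times, and over a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal S}$. It follows that, for all $u$, $\mathcal S$ and $\tilde v\in\mathcal H$,
$$\sum_{t\in\mathcal S}\langle\tilde v,\eta_t\rangle^2\le Cd^2(H+|\mathcal S|\log T)\|\tilde v\|^2.$$

Let $v$ belong to a cell $(u,z,v_0)$. Let $\|v'\|\le1$, $\|v'-v\|_Q\le2hd$ and $|z'-z|\le\epsilon$. Then $v'-v=P\tilde v$ with $\|\tilde v\|^2\le8$. Write $Z_t=Z_t(z,v)$ and $\Delta_t=Z_t(z',v')-Z_t$. For some constant $C_0$ and every $\mathcal S$,
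$$\sum_{t\in\mathcal S}\Delta_t^2\le C_0d^2(H+|\mathcal S|\log T).$$
Put $d_1=d\sqrt{2C_0\log T}$. We claim that
$$\sum_t(1+|\varepsilon_t|)\,|K(Z_t+\Delta_t)-K(Z_t)|\le Cnd_1.\tag{A.13}$$

Take $\mathcal S=\{t:|\Delta_t|>d_1\}$. The preceding bound gives $|\mathcal S|\le H/\log T$, and then $\sum_{\mathcal S}|\Delta_t|\le CdH/\sqrt{\log T}$. Since $\max_t|\varepsilon_t|\le2\sqrt{\log T}$, these times contribute at most $C(d+\iota)H\le Cnd$.

For $t\notin\mathcal S$,
$$|K(Z_t+\Delta_t)-K(Z_t)|\le Cd_1e^{-|Z_t|}+\iota\,\mathbb 1\{||Z_t|-1|\le d_1\}.$$
The right side does not depend on $(z',v')$. Apply (A.11) to $(1+|\varepsilon_t|)e^{-|Z_t|}$, with $b=C$ and $M=Cn$. If $\iota>0$, apply it also to $(1+|\varepsilon_t|)$ times the indicator, with $b=C$ and $M=Cnd_1$. This proves (A.13).

By (A.13) and the Lipschitz property of $K_1$, passing from an arbitrary $(u',z',v')$ to a neighboring point of a cell changes $\hat G$ by $O(\sqrt n\,d_1)$ and $\hat f$ by $o(1)$. With (A.12), we obtain
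$$\sqrt n\,\mathcal M_T=(1+o(1))\max_{\text{cells}}\frac{\|K_1\|_2\,\sigma(u)}{f_{u,v_0}(z)^{1/2}}\,\mathbb M(V,\mathcal N)+O\big(\log T+d\sqrt{n\log T}\big).\tag{A.14}$$

**Step (iv): the shape of a cell.** By interlacing, the eigenvalues $\lambda_j'$ of the compression of $Q$ to $L^\perp$ satisfy $\lambda_{j+J+1}(u)\le\lambda_j'\le\lambda_{j+J}(u)$. We may take $\mathcal N$ to be a maximal $d$-separated subset of the ellipsoid with semi-axes $\varrho\sqrt{\lambda_j'}/h$.

Fix $\varrho_0>0$. If $\varrho\ge\varrho_0$, then, because $J=o(\sqrt D)$, this ellipsoid contains $\mathcal E_{D^-}^\circ$ and is contained in $\mathcal E_{D^+}$, where
$$D^\pm=(1+o(1))\{\lambda(u)\varrho^2\}^\nu D.$$
If $\varrho<\varrho_0$, it is contained in the outer ellipsoid corresponding to $\varrho_0$.

We apply Proposition 3.1 or Lemma A.2 and then let $\varrho_0\to0$. In the settings of Theorems 3.1 and 3.2(i) respectively, uniformly over the cells,
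$$\mathbb M(V,\mathcal N)=\big(\{\lambda(u)\varrho^2\}^{\nu/2}+o(1)\big)\sqrt D\times\begin{cases}\mathsf e(\chi_K),\\\iota(2\pi)^{1/4}\log^{3/4}(1/d).\end{cases}$$
Projecting $v$ onto $L$ does not increase $\|v\|$, and it changes $f_{u,v}(z)$ by $o(1)$. By uniform continuity,
$$\max_{\text{cells}}\ \|K_1\|_2\,\sigma(u)\{\lambda(u)\varrho^2\}^{\nu/2}f_{u,v_0}(z)^{-1/2}\longrightarrow\Psi.$$

**Step (v): conclusion.** Up to logarithmic factors, $d\sqrt{n/D}$ equals $N_T^{1/2-a}$ if $\iota=0$, and $N_T^{(1-a)/(2a+2)}$ if $\iota>0$. In the setting of Theorem 3.1, the remainder in (A.14) is therefore $o(\sqrt D)$. This proves Theorem 3.1.

If $\iota>0$ and $a=1$, then $d=N_T^{-1/2}(\log T)^{1/8}$. The remainder is $O(\sqrt D(\log T)^{5/8})$, which is negligible against $\sqrt D(\log T)^{3/4}$. We have $\log(1/d)\sim\frac12\log(Th^3)$ and $2^{-3/4}(2\pi)^{1/4}=(\pi/4)^{1/4}$. This proves Theorem 3.2(i).

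Finally, let $\iota>0$ and $a<1$. By (A.5) and Lemma B.1(c),(e),
$$\mathbb M(V,\mathcal N)\le C\int_0^C\sqrt{D\max(s^2,d)^{-1/a}}\,ds\le C\sqrt{Hd}=Cd\sqrt n\,(\log T)^{-1/8}.$$
For a cell with $\varrho\ge1/2$, the set $\mathcal N$ $d$-covers a Euclidean ball of radius $2d$ and dimension at least $cH$. Hence $|\mathcal N|\ge2^{cH}$, and Lemma B.1(d) gives $\mathbb M(V,\mathcal N)\ge c\sqrt{Hd}$. Using (A.12) for the lower bound and (A.14) for the upper bound,
$$c\,d\,(\log T)^{-1/8}\le\mathcal M_T\le C\,d\,(\log T)^{1/2}.$$
Since $d=N_T^{-a/(a+1)}(\log T)^{a/(4a+4)}$, Theorem 3.2(ii) follows. $\square$

## B. Appendix-B

**Lemma B.1.** (See [18, 26, 28].) *Let $G,G'$ be centered separable Gaussian processes on a set $F$. Let $N(x)$ be the covering number of $F$ at radius $x$ for the distance $d_G(y,y')=\|G(y)-G(y')\|_{L^2}$.*

(a) (Sudakov–Fernique) *If $d_G\le d_{G'}$, then $\mathbb E\sup G\le\mathbb E\sup G'$.*

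(b) (Concentration) *If $G$ is bounded and $\operatorname{Var}G\le s^2$, then each tail of $\sup G-\mathbb E\sup G$ at level $x$ has probability at most $e^{-x^2/(2s^2)}$.*

(c) (Dudley) *$\mathbb E\sup_{d_G(y,y')\le\eta}|G(y)-G(y')|\le C\int_0^\eta\sqrt{\log(2N(x))}\,dx$.*

(d) (Sudakov) *If $F$ is finite and $\eta$-separated for $d_G$, then $\mathbb E\max G\ge c\,\eta\sqrt{\log|F|}$.*

(e) (Entropy of ellipsoids) *An $x$-separated subset of $\mathcal E_D\subset\ell^2$ has at most $\exp(CDx^{-1/a})$ points, with $C$ depending only on $a$.*

**Lemma B.2.** ([4, Theorem 1.3], for $k$ species of equal size.) *Let $\Xi(\mathbf q)=\sum_{p\ge1}a_p(\sum_{i\le k}\rho_iq_i)^p$, where $\rho_i>0$, $a_p\ge0$, and the series has infinite radius of convergence. Let $G_m$ be a centered Gaussian process on a product of $k$ spheres of $\mathbb R^m$, with covariance $km\,\Xi(\mathbf q)$. Here $q_i$ is the cosine of the angle between the $i$th components of the two points. Let $Z$ be the average of $e^{G_m}$. Then $(km)^{-1}\log Z$ converges almost surely to the infimum of*
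$$\frac1{2k}\sum_i\Big[b^i-1-\log b^i+\frac{\Xi^i(0)}{b^i-\mathsf d^i(0)}+\int_0^1\frac{(\Xi^i\circ\Phi)'(s)}{b^i-\mathsf d^i(s)}ds\Big]-\frac12\int_0^1\mathsf F(s)(\vartheta\circ\Phi)'(s)\,ds,$$
*where $\Xi^i=k\,\partial_i\Xi$, $\vartheta(\mathbf q)=\mathbf q\cdot\nabla\Xi(\mathbf q)-\Xi(\mathbf q)$ and $\mathsf d^i(s)=\int_s^1\mathsf F\,(\Xi^i\circ\Phi)'$. The infimum is over distribution functions $\mathsf F$ on $[0,1]$, continuous nondecreasing paths $\Phi:[0,1]\to[0,1]^k$ with $\sum_i\Phi^i(s)=ks$, and numbers $b^i>\mathsf d^i(0)$.*

The decay and convexity hypotheses of [4] hold because the series is entire and has nonnegative coefficients. By Gaussian concentration, the convergence also holds in mean.

**Lemma B.3.** ([7, Theorem 1(i)].) *Let $(\xi_1,\dots,\xi_T)$ be centered, jointly Gaussian, finite-dimensional vectors. Suppose that their joint covariance matrix is at most $p$ times its block diagonal part. Then, for nonnegative measurable functions $f_t$,*
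$$\mathbb E\prod_tf_t(\xi_t)\le\prod_t\big(\mathbb Ef_t(\xi_t)^p\big)^{1/p}.$$
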